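# The number of Lagrangian subproblems needed for Farkas-type results with composed convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inequality systems formed by an increasing convex outer function and $N$ convex Lipschitz functions on a compact convex set. The data are accessed by minimizing the Lagrangian. For normalized Euclidean data, $O(\varepsilon^{-1}\ln(N/\varepsilon))$ minimizations yield either an $\varepsilon$-solution or the multipliers of an exact Farkas-type certificate, in any dimension and without a constraint qualification. The classical bound is $O(\varepsilon^{-2}\ln N)$. The smallest duality gap that a deterministic method can guarantee with $T$ minimizations has exact order $(\ln N)/T$, provided that $(T+1)^2<N\le e^{\sqrt T}$ and the dimension exceeds $T$. For other norms we give upper and lower bounds in terms of a factorization constant. Only the minimizations are counted, not the remaining computations.

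## 1 Introduction

A theorem of the alternative states that an inequality system has either a solution or a certificate of unsolvability. To apply it, one has to find one of the two.

Let $X\subseteq\mathbb R^n$ be convex, let $f:\mathbb R^k\to\overline{\mathbb R}$ be proper, convex and $\mathbb R^k_+$-increasing, and let $F:\mathbb R^n\to\mathbb R^k$ and $G:\mathbb R^n\to\mathbb R^m$ have convex components. Under a constraint qualification, Boţ, Hodrea and Wanka [2] proved that the system
$$x\in X,\qquad G(x)\leqq0,\qquad f(F(x))<0$$
is unsolvable if and only if there are $p\in\mathbb R^n$, $\alpha\geqq0$ and $\beta\geqq0$ with
$$f^*(\beta)+(\beta^\top F)^*(p)+(\alpha^\top G)^*_X(-p)\le0.\tag{1}$$
Testing a pair $(\alpha,\beta)$ amounts to minimizing $\beta^\top F+\alpha^\top G$ over $X$. We ask how many pairs have to be tested.

This is the cost measure of Lagrangian relaxation and of Dantzig–Wolfe decomposition [6]. For $N$ inequalities of bounded oscillation, $O(\varepsilon^{-2}\ln N)$ subproblems give accuracy $\varepsilon$ (see [1], [17]). Klein and Young [11] showed that this cannot be improved in general.

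The faster methods known to us need more. They assume curvature of the constraints [9], solve regularized subproblems [15], use subgradients of the individual functions [4], [5], or multiply by a constraint matrix and its transpose [10]. For affine functions with a *known* matrix, the dual problem is of the type posed by Guzmán [8], and Steiner points [3] give a fast rate. We claim no novelty for that case.

The aim of this paper is to treat unknown, nonlinear and nonsmooth functions with the unmodified subproblem. Let $X$ be compact with diameter at most $R$, and let the $N=k+m$ inner and constraint functions be $L$-Lipschitz on $X$. We prove the following.

- In the Euclidean norm, for $0<\varepsilon\le LR$ and every outer function $f$, the alternative is settled to accuracy $\varepsilon$ by $O\big(\frac{LR}{\varepsilon}\ln\frac{NLR}{\varepsilon}\big)$ subproblems (Theorem 4.1).
- The corresponding duality gap $O(LR\ln(NT)/T)$ is optimal among deterministic methods, including the logarithm, if $n>T$ and $(T+1)^2<N\le e^{\sqrt T}$ (Theorem 5.1).
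- For an arbitrary norm and $N\ge T^2+T+2$, the best constant in a bound of the form $\mathrm{const}/t$, valid for all $t\le T$, equals a Hilbert space factorization constant up to logarithms (Theorem 5.2). For $\ell_q^n$ with $n\ge4T$ and $N\ge8T$, the optimal gap is $LR\,T^{-1+|1/q-1/2|}$ up to logarithms (Theorem 5.3).

The proof rests on a trade-off. Where the functions are nearly affine, their values can be predicted, and a Gaussian perturbation built from the predictions makes every cut deep. Where they are not, Jensen's inequality improves the averaged primal point by enough to pay for the prediction errors.

Several ingredients have predecessors. Controlling an averaged maximizer by the decrease of a mean width comes from [3], and coordinatewise quadratic penalties appear in [19]. The matrix square root in Lemma 2.3 comes from [7]. Online factorization within polylogarithmic factors is, as we recall it, due to Nikolov, Tang and Ullman [16], and we prove the variant needed here. The determinant estimate in Theorem 5.2 follows [14].

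Section 2 collects the tools. In Section 3 we bound the duality gap, and Section 4 contains the Farkas-type theorem. Section 5 treats special cases, among them the max-function, which supplies all lower bounds.

## 2 Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $\sigma_C$ for the support function of $C$, and $h_X^*(p)=\sup_{x\in X}\{p^\top x-h(x)\}$. The letters $c_0,C_0$ denote positive absolute constants. On the unit simplex $\Delta\subseteq\mathbb R^N$, $N\ge2$, put
$$\operatorname{Ent}(\mu)=\sum_j\mu_j\ln(N\mu_j)\in[0,\ln N],\qquad \operatorname{KL}(\mu',\mu)=\sum_j\mu_j'\ln\frac{\mu'_j}{\mu_j}.$$
We use the standard relations
$$\sum_j\Big(\sqrt{\mu_j'}-\sqrt{\mu_j}\Big)^2\le \operatorname{KL}(\mu',\mu),\qquad \mu'^\top\xi-\operatorname{KL}(\mu',\mu)\le\ln\sum_j\mu_je^{\xi_j}.\tag{2}$$

For a matrix $Y$, let $\gamma_2(Y)$ be the least value of $\max_i|u_i|\max_t|v_t|$ over all factorizations $Y_{it}=u_i^\top v_t$. This is a norm. It is submultiplicative for the entrywise product and is at most the largest Euclidean norm of a row. By [12],
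$$\gamma_2(Y)=\max_{\pi,q}\big\|\big(\sqrt{\pi_iq_t}\,Y_{it}\big)\big\|_{\rm tr},\tag{3}$$
where $\pi,q$ are probability vectors and $\|\cdot\|_{\rm tr}$ is the sum of the singular values.

**Lemma 2.1** *(a) Let $V\subseteq\Delta\times\mathbb R$ be convex. Let $\Omega$ be a real function of $z=(\mu,\tau)\in V$ such that $\Omega(z)+\operatorname{Ent}(\mu)$ is concave. If $z$ maximizes $\Omega$ on $V$, then*
$$\Omega(z')\le\Omega(z)-\operatorname{KL}(\mu',\mu)\quad\text{for all }z'=(\mu',\tau')\in V.$$
*(b) If $|r_j|\le1/8$ for all $j$, then*
$$|(\mu'-\mu)^\top r|\le\tfrac14\Big(\operatorname{KL}(\mu',\mu)+32\sum_j\mu_j'r_j^2\Big).$$

**Proof.** (a) For $z_a=(1-a)z+az'$, the Jensen difference of $\operatorname{Ent}$ equals $(1-a)\operatorname{KL}(\mu,\mu_a)+a\operatorname{KL}(\mu',\mu_a)$. Hence
$$\Omega(z)\ge\Omega(z_a)\ge(1-a)\Omega(z)+a\Omega(z')+a\operatorname{KL}(\mu',\mu_a).$$
Rearrange, divide by $a$ and let $a\downarrow0$.

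(b) With $h_j=\sqrt{\mu'_j}-\sqrt{\mu_j}$ we have $\mu_j'-\mu_j=2\sqrt{\mu_j'}\,h_j-h_j^2$. So the left side is at most $8\sum_j\mu_j'r_j^2+|h|^2/8+|h|^2/8$, and (2) applies. ∎

**Lemma 2.2** *Let $g$ be a standard Gaussian vector, and let $h$ be a Lipschitz $C^1$ function whose derivative along a vector $v\ne0$ satisfies $|\partial_vh|\le K$. Then for every $\lambda>0$,*
$$\mathbb E\,\partial_vh(g)\le\lambda|v|\,\mathbb E|h(g)|+Ke^{-\lambda^2/2}.$$

**Proof.** Write $g=g^\perp+\xi v/|v|$ with $g^\perp\perp v$. Let $\chi$ be the point of $[-\lambda,\lambda]$ nearest to $\xi$. Integration by parts gives
$$\mathbb E\,\partial_vh=|v|\,\mathbb E[h\chi]+|v|\,\mathbb E[h\,(\xi-\chi)].$$
The first term is at most $\lambda|v|\,\mathbb E|h|$. In the second we may subtract $h(g^\perp)$ from $h$, because $\xi-\chi$ is centered and independent of $g^\perp$. That term is therefore at most
$$K\,\mathbb E[\xi(\xi-\chi)]=K\,\mathbb P(|\xi|>\lambda)\le Ke^{-\lambda^2/2}.\qquad∎$$

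**Lemma 2.3** *Let the columns $y_1,\dots,y_T$ of a matrix $Y$ be revealed successively. One can maintain a vector $\omega_i$ for each row, initially zero, with the following properties.*

1. *At time $t$ the vectors receive increments in a new space, orthogonal to all earlier ones.*
2. *Afterwards there is $v$ with $|v|\le1$ and $y_{t,i}=\omega_i^\top v$ for all $i$.*
3. *$\omega_i=0$ as long as row $i$ has been zero.*
4. *If $Y$ has at most $n_0$ nonzero rows, then $\sum_i|\omega_i|^2\le2n_0\gamma_2(Y)^2$ at all times.*

**Proof.** Put $S_0=0$ and $S_t=S_{t-1}+q_ty_ty_t^\top$, where $q_t\ge0$ is minimal with $y_ty_t^\top\preceq S_t^{1/2}$. The square root is operator monotone, so the value $|y_t|^2$ is admissible. For the same reason $S_t^{1/2}-S_{t-1}^{1/2}\succeq0$.

Choose increments with this Gram matrix in a new space. The $\omega_i$ then have Gram matrix $S_t^{1/2}$, which gives 1–3.

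If $q_t>0$, minimality gives $y_t^\top S_t^{-1/2}y_t=1$, the inverse being taken on the range of $S_t$. Concavity of $\operatorname{tr}S^{1/2}$ yields $\operatorname{tr}S_t^{1/2}-\operatorname{tr}S_{t-1}^{1/2}\ge q_t/2$. With $Q=\sum_tq_t$, formula (3) gives
$$Q/2\le\operatorname{tr}S_T^{1/2}\le\gamma_2(Y)\sqrt{n_0Q}.$$
Thus $\sqrt Q\le2\gamma_2(Y)\sqrt{n_0}$, and 4 follows. ∎

## 3 The duality gap for the composed problem

Let $X\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $H:\mathbb R^n\to\mathbb R^N$ have convex components. For a proper, lower semicontinuous convex function $\psi$ on $\Delta$, put
$$\varphi(y)=\max_{\mu\in\Delta}\{\mu^\top y-\psi(\mu)\}.$$
We study the pair
$$(P)\quad\min_{x\in X}\varphi(H(x)),\qquad\qquad(D)\quad\max_{\mu\in\Delta}d(\mu),\quad d(\mu)=-\psi(\mu)-(\mu^\top H)_X^*(0).$$
Section 4 reduces general outer functions and constraints to this form.

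A *call* with multiplier $\mu\in\Delta$ returns some minimizer $x$ of $\mu^\top H$ on $X$, together with $H(x)$. A *method* is deterministic. It knows $\psi$ and the stated bounds on the data, makes calls, and may evaluate $H$ at convex combinations of returned points. It outputs such a combination $\hat x$ and a multiplier $\hat\mu$. Its *gap* is $\varphi(H(\hat x))-d(\hat\mu)$. Since $X$ is unknown, no other points are guaranteed to belong to it.

Let $\mathcal A$ be the set of all subgradients of the $H_j$ at points of $X$. We normalize the data by assuming
$$|a^\top(x-x')|\le1\qquad(a\in\mathcal A,\ x,x'\in X).\tag{A}$$
Suppose that in some norm $X$ has diameter at most $R$ and the $H_j$ are $L$-Lipschitz on $X$. Only their values on $X$ matter, so we may extend them to convex $L$-Lipschitz functions on $\mathbb R^n$. Dividing $H$ and $\psi$ by $LR$ then gives (A).

A preliminary call supplies a point $x_0\in X$. Subtracting $H(x_0)$ from $H$ and adding a suitable affine function to $\psi$ changes no gap. So we may assume
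$$H(x_0)=0,\qquad |H_j|\le1\text{ on }X,\qquad\min\psi=0.$$
Fix $T\ge1$ and put $\lambda=\sqrt{2\ln(NT)}>1$. For $x_1,\dots,x_T\in X$ write
$$y_t=H(x_t),\qquad\bar x=\frac1T\sum_{t=1}^Tx_t,\qquad J=\sum_{t=1}^Ty_t-TH(\bar x)\in[0,T]^N.$$

**Definition 3.1** Let $0<\kappa\le1$ and $B\ge0$. A *$(\kappa,B)$-predictor* keeps vectors $u_1,\dots,u_N$ in a finite-dimensional Euclidean space, initially zero. On receiving $x_t$ and $y_t$ it does the following.

(a) It chooses $v$ with $|v|\le1/(8\lambda)$ such that the residuals $r_j=\kappa y_{t,j}-u_j^\top v$ satisfy $|r_j|\le1/8$.

(b) It adds to each $u_j$ a vector $\rho_j$ orthogonal to the span of $u_1,\dots,u_N$.

(c) It displaces each $u_j$ by a further vector, of length $\delta_j$.

The *charges* $c_{t,j}=32r_j^2+\frac12|\rho_j|^2+\lambda\delta_j$ must satisfy
$$\sum_{t=1}^Tc_{t,j}\le B+\kappa J_j\tag{4}$$
for every $j$ and every sequence $x_1,\dots,x_T\in X$.

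**Theorem 3.2** *Under (A), a $(\kappa,B)$-predictor yields a method with $T+1$ calls and gap at most*
$$\varepsilon=\frac{B+8\lambda^2}{\kappa T}.$$

**Proof.** *The method.* We work with points $z=(\mu,\tau)$ of the compact convex set
$$V_0=\{(\mu,\tau):\mu\in\Delta,\ \psi(\mu)\le\tau\le1\}.$$
Let $g$ be a standard Gaussian vector in the predictor's space, and let $g_0$ be an independent standard Gaussian number. After $t$ steps we shall have affine functions $s_1,\dots,s_t$. With the current vectors $u_j$, define
$$V_t=\{z\in V_0:s_i(z)\ge0\text{ for }i\le t\},$$
$$\Omega_t(z)=\sum_j\mu_ju_j^\top g-8\kappa\lambda\tau g_0+\sum_{i\le t}\big(\kappa s_i(z)-\mu^\top c_i\big)-\tau^2-\operatorname{Ent}(\mu),$$
$$\Psi_t=\mathbb E\max_{V_t}\Omega_t.$$
By strict concavity the maximizer is unique. Hence the maximum is a Lipschitz $C^1$ function of $(g,g_0)$, and its derivative is that of $\Omega_t$ with the maximizer held fixed.

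In step $t$, let $z$ maximize $\Omega_{t-1}$ on $V_{t-1}$, and put $(\mu_t,\tau_t)=\mathbb Ez\in V_{t-1}$. Make a call with $\mu_t$ and pass the answer $x_t,y_t$ to the predictor. Define
$$\theta_t=\varepsilon+\max_{1\le i\le t}d(\mu_i),\qquad s_t(\mu,\tau)=\mu^\top y_t-\tau-\theta_t.$$
None of these data is random. Since $d(\mu_t)=\mu_t^\top y_t-\psi(\mu_t)$ and $\psi(\mu_t)\le\tau_t$, we have
$$\mathbb E\,s_t(z)\le-\varepsilon.\tag{5}$$
If some $V_t$ is empty, the remaining calls repeat the last multiplier.

*One step.* Assume $V_t\ne\emptyset$. We pass from $\Psi_{t-1}$ to $\Psi_t$ in three stages, corresponding to (a), (b) and (c).

First, restrict to $V_t$ and add $\kappa s_t-32\sum_j\mu_jr_j^2$ to the objective. Let $z'=(\mu',\tau')$ be the new maximizer, and let $h$ be the new maximum minus the old one. Then $h=S-P$, where
$$S=\kappa s_t(z')\ge0,\qquad P=\Omega_{t-1}(z)-\Omega_{t-1}(z')+32\sum_j\mu'_jr_j^2.$$
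Lemma 2.1 gives $P\ge4|(\mu'-\mu)^\top r|\ge0$. The vector $\tilde v=(v,1/(8\lambda))$ has length at most $1/(4\lambda)$, and
$$\partial_{\tilde v}h=\kappa s_t(z')-\kappa s_t(z)-(\mu'-\mu)^\top r.$$
This derivative is at most $3\kappa+1/4\le4$ in absolute value. By (5) and Lemma 2.2,
$$\mathbb ES+\kappa\varepsilon-\tfrac14\mathbb EP\le\mathbb E\,\partial_{\tilde v}h\le\tfrac14(\mathbb ES+\mathbb EP)+\frac4{NT}.$$
Since $S\ge0$, it follows that
$$\mathbb Eh\le-2\kappa\varepsilon+\frac8{NT}.$$

Second, add $\sum_j\mu_j(\rho_j^\top g-\frac12|\rho_j|^2)$. By Lemma 2.1(a) and (2), the maximum increases by at most
$$\ln\sum_j\mu_j'\exp\big(\rho_j^\top g-\tfrac12|\rho_j|^2\big).$$
By orthogonality, the variables $\rho_j^\top g$ are independent of $\mu'$. The sum therefore has expectation $1$, and its logarithm has nonpositive expectation.

Third, perform the displacements and subtract $\lambda\sum_j\mu_j\delta_j$. The expected maximum increases by at most $\sum_j\delta_j\,\mathbb E(g_0-\lambda)_+\le\sum_j\delta_j/(NT)$.

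*Summation.* We have $\Psi_0\le8\lambda$. By (4), the displacements of each $u_j$ have total length at most $B+T$. Thus, if $V_T\ne\emptyset$,
$$\Psi_T\le8\lambda-2\kappa\varepsilon T+B+5.\tag{6}$$

Let $v^*$ be the minimum of $\varphi$ on the convex hull of $H(x_0),y_1,\dots,y_T,H(\bar x)$. By the minimax theorem there is $\mu^*\in\Delta$ with $\mu^{*\top}y-\psi(\mu^*)\ge v^*$ for each of these vectors $y$. Since $v^*\ge-1$ and $H(x_0)=0$, the point $z^*=(\mu^*,\psi(\mu^*))$ belongs to $V_0$.

Suppose that $v^*\ge\theta_T$. As the $\theta_t$ are nondecreasing, $z^*\in V_T$ and
$$\sum_ts_t(z^*)\ge\mu^{*\top}J+T\big(\mu^{*\top}H(\bar x)-\psi(\mu^*)-\theta_T\big)\ge\mu^{*\top}J.$$
This compensates the term $\kappa J_j$ in (4), so
$$\Psi_T\ge\mathbb E\,\Omega_T(z^*)\ge-B-1-\ln N.$$
Together with (6) we obtain
$$\kappa\varepsilon T\le B+4\lambda+3+\lambda^2/4<B+8\lambda^2,$$
contrary to the choice of $\varepsilon$.

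Hence $v^*<\theta_T$. Let $\hat x$ be the combination of $x_0,\dots,x_T,\bar x$ with the weights attaining $v^*$. Convexity of $H$ and monotonicity of $\varphi$ give $\varphi(H(\hat x))\le v^*$. We take for $\hat\mu$ the best of the $\mu_t$. ∎

We now construct two predictors.

**Theorem 3.3** *Suppose that, in the Euclidean norm, $X$ has diameter at most $R$ and all $H_j$ are $L$-Lipschitz on $X$. Then there is a method with $T+1$ calls and gap at most*
$$4000\,LR\,\frac{\ln(NT)}T.$$

**Proof.** After scaling, $L=R=1$. It suffices to construct a predictor with $\kappa=1/200$ and $B=2\lambda^2$. We use recursive least squares with occasional projections.

Put $\nu=10\lambda$. With $e_t$ the unit vectors of $\mathbb R^T$, define
$$w_t=(x_t-x_0,1),\qquad\tilde w_t=(w_t,\nu e_t)\in\mathbb R^{n+1}\times\mathbb R^T,$$
$$M_t=\nu^2I+\sum_{1\le i\le t}w_iw_i^\top,\qquad\zeta_t=1+w_t^\top M_{t-1}^{-1}w_t\in[1,2].$$
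Let $E_t$ be the span of $\tilde w_1,\dots,\tilde w_t$, and let $q_t$ be the component of $\tilde w_t$ orthogonal to $E_{t-1}$. The orthogonality equations show that the first block of $q_t$ is $\nu^2M_{t-1}^{-1}w_t$ and that $|q_t|^2=\nu^2\zeta_t$.

Fix $j$. Before step $t$ we keep a vector $\omega\in E_{t-1}$, initially zero, whose first block $b$ satisfies $|b|\le4$. Put
$$u_j=12\kappa\lambda\omega,\qquad v=\frac{(w_t,0)}{12\lambda},\qquad\eta_t=y_{t,j}-b^\top w_t.$$
Then $r_j=\kappa\eta_t$ and $|\eta_t|\le7$, so (a) holds.

For (b), add $\eta_tq_t/|q_t|^2$ to $\omega$. Its first block becomes $b^+=b+\eta_tM_t^{-1}w_t$. Write $|x|_M^2=x^\top Mx$. Completing the square gives, for every $b^*$,
$$|b^*-b^+|^2_{M_t}+\eta_t^2/\zeta_t=|b^*-b|^2_{M_{t-1}}+(y_{t,j}-b^{*\top}w_t)^2.\tag{7}$$

For (c), do nothing unless $|b^+|>4$. In that case we replace $b^+$ by its $M_t$-projection onto the Euclidean ball of radius $3$. This projection is $(M_t+\xi I)^{-1}M_tb^+$ for some $\xi\ge0$.

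To perform the replacement inside $E_t$, let $W$ have columns $w_1,\dots,w_t$ and put $K=\nu^2I+W^\top W$. Write $\omega=\sum_{i\le t}o_i\tilde w_i$, so that $|\omega|^2=o^\top Ko$. Replace $o$ by $(K+\xi I)^{-1}Ko$. Since $M_tW=WK$, this has the required effect on the first block. The resulting map $\omega\mapsto\omega'$ is self-adjoint with spectrum in $[0,1]$, and therefore
$$|\omega-\omega'|^2\le|\omega|^2-|\omega'|^2.\tag{8}$$

It remains to estimate the charges. Take $a\in\partial H_j(\bar x)$ and put
$$b^*=\big(a,\ H_j(\bar x)+a^\top(x_0-\bar x)\big).$$
Then $|b^*|^2\le5$. The numbers $y_{t,j}-b^{*\top}w_t$ lie in $[0,2]$ and have sum $J_j$. The projections do not increase the $M_t$-distance to $b^*$. So (7) bounds the total squared length of the increments of $\omega$ by
$$\mathcal E:=\sum_t\frac{\eta_t^2}{\nu^2\zeta_t}\le5+\frac{J_j}{50\lambda^2}.$$

Before each projection, $|b|$ has grown from at most $3$ to more than $4$ through mutually orthogonal increments of $\omega$. There are thus at most $\mathcal E$ projections. By (8), the squared lengths of the displacements of $\omega$ sum to at most $\mathcal E$. By the Cauchy–Schwarz inequality, their lengths also sum to at most $\mathcal E$. Finally, $\sum_t\eta_t^2\le200\lambda^2\mathcal E$. Altogether
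$$\sum_tc_{t,j}\le(6400\kappa+72\kappa+12)\,\kappa\lambda^2\mathcal E\le50\kappa\lambda^2\mathcal E\le2\lambda^2+\kappa J_j.\qquad∎$$

The second predictor needs no norm on $\mathbb R^n$, only a number $\Gamma$.

**Theorem 3.4** *Assume (A). Let $\Gamma\ge1$ be such that*
$$\gamma_2\Big(\big(a_i^\top(x_t-x_0)\big)_{i,t}\Big)\le\Gamma$$
*for all $x_0,\dots,x_T\in X$ and all finite families $a_i\in\mathcal A$. Then there is a method with $T+1$ calls and gap at most $C_0\Gamma\ln^5(NT)/T$.*

**Proof.** Put
$$\Theta=10^5\Gamma\lambda^{10},\qquad U=9\Gamma\lambda^2+2\sqrt\Theta,\qquad\kappa=\frac1{24\lambda U}.$$
Note that $108\lambda^5U\le\Theta$.

*Epochs.* For a time interval $I$, let $x_I$ be the mean of its points, and put
$$J_j(I)=\sum_{t\in I}\big(H_j(x_t)-H_j(x_I)\big).$$
For each $j$ we divide time into epochs. An epoch is closed after the first step at which its value $J_j(I)$ exceeds $\Theta$. By convexity these values sum to at most $J_j$, so there are at most $1+J_j/\Theta$ epochs.

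The number $J_j(I)$ is the least total error, at the points of $I$, of an affine minorant of $H_j$. By (A), one more point increases it by at most $2$. Linearizing at $x_I$, we therefore have on every epoch
$$y_{t,j}=b+a^\top(x_t-x_0)+\eta_t,\qquad|b|\le2,\quad a\in\mathcal A,\quad\sum_{t\in I}\eta_t^2\le2(\Theta+2)\le4\Theta.\tag{9}$$

Call a pair consisting of an index $j$ and the starting time of one of its epochs a *row*. There are at most $NT$ rows. Let $Y$ be any matrix in which each row equals $y_{t,j}$ on a subinterval of its epoch and is zero elsewhere.

Every interval is a disjoint union of dyadic intervals, with at most two of each length. So the $0$–$1$ matrix of the subintervals has $\gamma_2$-norm at most $\sqrt2(1+\log_2T)\le3\lambda^2$. From (9) we get
$$\gamma_2(Y)\le3\lambda^2(\Gamma+2)+2\sqrt\Theta\le U.\tag{10}$$

*Levels.* Run copies of Lemma 2.3, called levels $0,1,2,\dots$, in mutually orthogonal spaces. A row starts on level $0$. While it stays on a level, that level receives its entries $y_{t,j}$. At all other times the level receives zeros in this row.

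A stay ends after a step in which the epoch closes or the row's vector becomes longer than $2U$. If the epoch continues, the row moves to the next level.

By (10) and property 4 of Lemma 2.3, at most half of the rows that ever visit a level move on. Hence at most $1+\log_2(NT)\le2\lambda^2$ levels are used.

*The predictor.* Let $u_j=12\kappa\lambda^2\omega$, where $\omega$ is the vector of the current row of $j$ on its current level. Let $v$ be the sum of the vectors supplied by the levels in property 2, divided by $12\lambda^2$. Then $|v|\le1/(8\lambda)$.

If the stay continues, we use the increment of $\omega$ in (b), and $|r_j|$ is at most $\kappa$ times its length. If the stay ends, we take $\rho_j=0$ and reset $u_j$ to zero in (c). In that case $|r_j|\le\kappa(1+2U)\le3\kappa U$. In both cases $|r_j|\le1/8$.

The increments used during one stay have total squared length at most $4U^2$. The stay is thus charged at most
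$$32\cdot13\,\kappa^2U^2+288\,\kappa^2\lambda^4U^2+24\,\kappa\lambda^3U\le54\,\kappa\lambda^3U.$$
An epoch is charged at most $108\kappa\lambda^5U\le\kappa\Theta$. So (4) holds with $B=\kappa\Theta$, and Theorem 3.2 gives a gap of at most $(\Theta+192\lambda^3U)/T\le3\Theta/T$. ∎

## 4 A Farkas-type result with few subproblems

Let $f$, $F$ and $G$ be as in the introduction, and let $X$ be nonempty, compact and convex. We assume $m\ge1$, adding the constraint $0\le0$ if necessary, and put $N=k+m$. The outer function $f$ is known. It need not be finite or lower semicontinuous.

**Theorem 4.1** *Suppose that, in the Euclidean norm, $X$ has diameter at most $R$ and all $F_j$ and $G_i$ are $L$-Lipschitz on $X$. Let $0<\varepsilon\le LR$. With at most*
$$C_0\,\frac{LR}{\varepsilon}\,\ln\frac{NLR}{\varepsilon}$$
*minimizations of functions $\beta^\top F+\alpha^\top G$ over $X$, one can find*

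*(I) a point $x\in X$ with $G(x)\leqq\varepsilon\mathbf 1$ and $f(F(x)-\varepsilon\mathbf 1)<0$, or*

*(II) multipliers $\alpha\geqq0$ and $\beta\geqq0$ that satisfy (1) for some $p\in\mathbb R^n$.*

**Proof.** If $\inf f\ge0$, the zero multipliers satisfy (1) with $p=0$. Otherwise $C=\{y:f(y)<0\}$ is nonempty. The set $K=C\times(-\mathbb R^m_+)$ is convex and satisfies $K-\mathbb R^N_+=K$.

Let $H=(F,G)$, and let $\psi$ be the restriction of $\sigma_K$ to $\Delta$. It is proper because $m\ge1$. We have $\operatorname{cl}K=\{\varphi\le0\}$ and $\varphi(y+s\mathbf 1)=\varphi(y)+s$.

Within the stated number of calls, Theorem 3.3 gives $\hat x$ and $\hat\mu=(\hat\beta,\hat\alpha)$ with gap at most $\varepsilon/2$. The value $d(\hat\mu)$ is known from the call with $\hat\mu$.

If $d(\hat\mu)\le0$, then $H(\hat x)-\frac\varepsilon2\mathbf 1\in\operatorname{cl}K$. Hence $H(\hat x)-\varepsilon\mathbf 1\in K$, which is (I).

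If $d(\hat\mu)>0$, then
$$\sigma_C(\hat\beta)<\min_X(\hat\beta^\top F+\hat\alpha^\top G).\tag{11}$$
The system $f(y)<0$, $\sigma_C(\hat\beta)-\hat\beta^\top y<0$ has no solution, while its first inequality has one. By [18, Theorem 21.1] there is $s\ge0$ with
$$\hat\beta^\top y-sf(y)\le\sigma_C(\hat\beta)\qquad(y\in\operatorname{dom}f).$$
Choose $\beta_0\in\operatorname{dom}f^*$. Monotonicity of $f$ gives $\beta_0\geqq0$. For $t>0$ put
$$\beta=\frac{\hat\beta+t\beta_0}{s+t},\qquad\alpha=\frac{\hat\alpha}{s+t}.$$
Then $(s+t)f^*(\beta)\le\sigma_C(\hat\beta)+tf^*(\beta_0)$. On $X$ we have $F\geqq F(x_0)-LR\mathbf 1$. By (11), we can therefore choose $t$, without further calls, so small that
$$f^*(\beta)<\min_X(\beta^\top F+\alpha^\top G).$$
Since $\beta^\top F$ is finite everywhere, Fenchel's duality theorem [18, Theorem 31.1] expresses this minimum as $-(\beta^\top F)^*(p)-(\alpha^\top G)^*_X(-p)$ for some $p$. This is (II). ∎

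The same proof works with Theorem 3.4 in place of Theorem 3.3, once $T$ is so large that its gap bound is at most $\varepsilon/2$.

## 5 Special cases

### 5.1 The max-function

For $\psi=0$ we have $\varphi(y)=\max_jy_j$. All instances constructed below use this outer function and affine $H$. Evaluations at convex combinations of returned points then give no further information.

For a normed space $E=(\mathbb R^n,\|\cdot\|)$, let $\epsilon_T(E,N)$ be the infimum, over all methods with at most $T$ calls, of the worst gap. The worst case is taken over all $\psi$, all data with $L=R=1$, and all valid answers to the calls.

**Theorem 5.1** *If $n>T$ and $N>(T+1)^2$, then*
$$\epsilon_T(\ell_2^n,N)\ge\frac{\min\{\ln N,\sqrt T\}}{8(T+1)}.$$
*If moreover $N\le e^{\sqrt T}$, then*
$$c_0\frac{\ln N}T\le\epsilon_T(\ell_2^n,N)\le C_0\frac{\ln N}T.$$

**Proof.** Put $\delta=\min\{\ln N,\sqrt T\}/(4(T+1))$. Let $X$ be the convex hull of the unit vectors $e_1,\dots,e_{T+1}$. We build a linear map $H$ by choosing $y_t=H(e_t)$ in response to the $t$-th multiplier $\mu_t$. The output multiplier is treated as $\mu_{T+1}$.

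Start with $S_1=\{1,\dots,N\}$. Let $P_t$ be the set of those $y\in[-1,0]^N$ that equal $-\delta$ outside $S_t$ and have sum $-\delta|S_t|$ on $S_t$. Choose $y_t$ to minimize $\mu_t^\top y$ on $P_t$, by filling the coordinates of largest weight first. At most $\delta|S_t|+1$ of its coordinates in $S_t$ are nonzero. Remove them from $S_t$ to obtain $S_{t+1}$.

We have $P_{t+1}\subseteq P_t$, so no later column is better for $\mu_t$ than $y_t$. The best of $e_1,\dots,e_t$ is therefore a valid answer to the call. Since $-\delta\mathbf 1\in P_{T+1}$, we also have $d(\mu_{T+1})\le-\delta$.

On the other hand,
$$|S_{T+2}|\ge(1-\delta)^{T+1}N-(T+1)\ge\sqrt N-(T+1)>0.$$
So some $H_j$ vanishes on $X$, and the gap is at least $\delta$.

Each $H_j$ has Lipschitz constant at most $\sqrt{1+\delta^2T}\le\sqrt2$, and $X$ has diameter $\sqrt2$. Rescaling gives the first assertion. The second follows from it and Theorem 3.3. ∎

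The same instance applies to the alternative itself. Before rescaling, take $f=\max$, $F=H+\frac34\delta\mathbf 1$, $G=0$ and $\varepsilon\le\frac34\delta$. Then (I) is impossible, and the multiplier produced after $T$ calls fails to satisfy (II).

For a general norm, let $\Gamma_T(E)$ be the supremum of $\gamma_2((a_i^\top x_t)_{i,t})$ over all $x_1,\dots,x_T$ in the unit ball of $E$ and all finite families $a_i$ in the dual unit ball. We have $1\le\Gamma_T(E)\le\sqrt T$.

**Theorem 5.2** *For every $E$, every $T\ge1$ and every $N\ge T^2+T+2$,*
$$c_0\,\frac{\Gamma_T(E)}{\ln(eT)}\le\max_{1\le t\le T}t\,\epsilon_t(E,N)\le C_0\,\Gamma_T(E)\ln^5(NT).$$

**Proof.** The upper bound follows from Theorem 3.4 and from $\epsilon_1\le1$. The latter is obtained by returning $x_0$ and a minimizer of the normalized $\psi$.

For the lower bound, choose $a_i,x_t$ with $\gamma_2((a_i^\top x_t))\ge\Gamma_T(E)/2$, and choose $\pi,q$ attaining (3). Put $w_t=(\sqrt{\pi_i}\,a_i^\top x_t)_i$. By Carathéodory's theorem we may assume, without changing the Gram matrix of the $w_t$, that there are at most $T(T+1)/2+1$ indices $i$.

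Let $\theta=\Gamma_T(E)/(6\ln(eT))$. The singular values $\sigma_1\ge\sigma_2\ge\dots$ of the matrix with columns $\sqrt{q_t}\,w_t$ have sum at least $\Gamma_T(E)/2$. Hence $\sigma_r\ge3\theta/r$ for some $r$.

Denote by $D_S$ the Gram determinant of $(w_t)_{t\in S}$, with $D_\emptyset=1$. The Cauchy–Binet formula gives
$$\sigma_r^{2r}\le\sum_{|S|=r}D_S\prod_{t\in S}q_t\le\frac1{r!}\max_{|S|=r}D_S.$$
As $r!\ge(r/e)^r$, the quantity $|S|!\,D_S\,\theta^{-2|S|}$ exceeds $1$ for some $S$. Fix a set $S$ maximizing it, and let $s=|S|\ge1$. Maximality implies
$$D_S/D_{S'}\ge(\theta^2/s)^{|S\setminus S'|}\qquad(S'\subseteq S).\tag{12}$$

If $s=1$, then $\theta\le1$, and it suffices to note that $\epsilon_1\ge1/2$. Indeed, take $X=[-x/2,x/2]$ and the functions $\pm a$, where $a$ and $x$ have norm one and $a^\top x=1$. The call may return an endpoint.

Now let $s\ge2$, and put $t=\lfloor s/2\rfloor$ and $l=s-t$. Take $\xi$ uniformly distributed on $[-1,1]^S$ and put $w=\frac1s\sum_{i\in S}\xi_iw_i$. Fix $S'\subseteq S$ with $|S'|=t$. By (12), the component of $w$ orthogonal to $(w_i)_{i\in S'}$ is uniform on an $l$-dimensional parallelepiped of volume at least $(2\theta s^{-3/2})^l$.

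An $l$-dimensional ball of radius $\eta$ has volume at most $(6\eta/\sqrt s)^l$. For $\eta=\theta/(15s)$, that component therefore has length at most $\eta$ with probability at most $5^{-l}<2^{-s}$. So some $\xi$ avoids this event for every $S'$.

For this $\xi$ put $x^*=\frac1s\sum_{i\in S}\xi_ix_i$. Let $X=\operatorname{co}\{\pm x_i:i\in S\}$, which contains $x^*$. Let $H$ consist of the functions $\pm a_i^\top(x-x^*)$, repeated if necessary. The optimal value is $0$, and every call can be answered by a vertex.

After $t$ calls, $\hat x$ lies in the span of $t$ of the points $x_i$. Hence
$$\max_jH_j(\hat x)\ge\Big(\sum_i\pi_i\big(a_i^\top(\hat x-x^*)\big)^2\Big)^{1/2}\ge\eta.$$
Since $X$ has diameter at most $2$, we obtain $t\,\epsilon_t\ge t\eta/2\ge\theta/90$. ∎

For the $\ell_q$-norms the lower bound holds at every $T$.

**Theorem 5.3** *Let $1\le q\le\infty$, $n\ge4T$ and $N\ge8T$. Then*
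$$c_0\,T^{-1+|1/q-1/2|}\le\epsilon_T(\ell_q^n,N)\le C_0\,T^{-1+|1/q-1/2|}\ln^5(NT).$$

**Proof.** By Lewis's theorem [13], every $s$-dimensional subspace of $\ell_q^n$ has Banach–Mazur distance at most $s^{|1/q-1/2|}$ from $\ell_2^s$. Hence $\Gamma_T(\ell_q^n)\le T^{|1/q-1/2|}$, and the upper bound follows as in Theorem 5.2.

For the lower bound take a Hadamard matrix $W$ of order $s$, where $2T\le s<4T$, and put $h=s^{|1/q-1/2|-1/2}$. We write $hW_{it}=a_i^\top x_t$ with vectors of norm one in $\ell_q^n$ and in its dual. For $q\le2$ the $x_t$ are the unit vectors, and for $q\ge2$ the $a_i$ are.

Let $X=\operatorname{co}\{x_1,\dots,x_s\}$, let $x^*$ be its barycenter, and let $H$ consist of the functions $\pm a_i^\top(x-x^*)$. The optimal value is $0$. If the calls are answered by vertices, the barycentric coordinate vector $\xi$ of $\hat x$ has at least $s/2$ zeros. Thus
$$\max_jH_j(\hat x)=h\,\|W(\xi-\mathbf 1/s)\|_\infty\ge h\,|\xi-\mathbf 1/s|\ge\frac h{\sqrt{2s}}.$$
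Rescaling $X$ costs a factor of at most $2$. ∎

### 5.2 The ordinary convex optimization problem

Let $k=1$, and let $v$ be the infimum of $F(x)$ subject to $x\in X$ and $G(x)\leqq0$.

**Theorem 5.4** *Let $X$, $F$ and $G$ satisfy the assumptions of Theorem 4.1. Suppose that $v$ is finite and that the problem has a Lagrange multiplier $\alpha^*$ with $\mathbf 1^\top\alpha^*\le A-1$ for a known number $A$. Put*
$$\eta=4000(1+A)LR\,\frac{\ln((m+2)T)}T.$$
*Then $T+1$ Lagrangian minimizations give $\hat x\in X$ and $\alpha\geqq0$ with*
$$F(\hat x)\le v+\eta,\qquad G(\hat x)\leqq\eta\mathbf 1,\qquad\min_X(F+\alpha^\top G)\ge v-\eta.$$

**Proof.** Apply Theorem 3.3 to $H=(F,G,0)$, with $\psi$ the indicator function of $\{\mu\in\Delta:\mu_1=1/(1+A)\}$. Put $w=\max\{0,G_1(\hat x),\dots,G_m(\hat x)\}$. Multiplying the gap bound by $1+A$ gives $\alpha\geqq0$ with
$$F(\hat x)+Aw\le\min_X(F+\alpha^\top G)+\eta\le v+\eta.$$
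The multiplier $\alpha^*$ gives $F(\hat x)+(A-1)w\ge v$. All three assertions follow. ∎

## 6 Conclusions

For Euclidean Lipschitz data on a compact convex set, the composed Farkas-type alternative of [2] can be settled to accuracy $\varepsilon$ with a number of ordinary Lagrangian subproblems that is nearly linear in $1/\varepsilon$. In the range of Theorem 5.1 the rate is optimal up to a constant, and affine inner functions under the max-function are already as hard as the general case. In other norms the attainable gap is governed by $\Gamma_T(E)$, in the sense of Theorem 5.2.

Our methods compute Gaussian expectations exactly, and we have not bounded their running time. The lower bounds concern deterministic methods.

## References

[1] S. Arora, E. Hazan, S. Kale, The multiplicative weights update method: a meta-algorithm and applications, *Theory of Computing* 8 (2012).

[2] R. I. Boţ, I. B. Hodrea, G. Wanka, Farkas-type results for inequality systems with composed convex functions via conjugate duality, *J. Math. Anal. Appl.* 322 (2006).

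[3] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally, SODA 2020.

[4] Y. Carmon, D. Hausler, Distributionally robust optimization via ball oracle acceleration, arXiv:2203.13225.

[5] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, arXiv:2105.01778.

[6] G. B. Dantzig, P. Wolfe, Decomposition principle for linear programs, *Oper. Res.* 8 (1960).

[7] J. Duchi, E. Hazan, Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, *J. Mach. Learn. Res.* 12 (2011).

[8] C. Guzmán, Open problem: the oracle complexity of smooth convex optimization in nonstandard settings, COLT 2015.

[9] E. Hazan, Approximate convex optimization by online game playing, arXiv:cs/0610119.

[10] I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347.

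[11] P. Klein, N. E. Young, On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms, *SIAM J. Comput.* 44 (2015).

[12] T. Lee, A. Shraibman, R. Špalek, A direct product theorem for discrepancy, CCC 2008.

[13] D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.* 63 (1978).

[14] J. Matoušek, A. Nikolov, K. Talwar, Factorization norms and hereditary discrepancy, *Int. Math. Res. Not.* (2020).

[15] Yu. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.* 103 (2005).

[16] A. Nikolov, H. Tang, J. Ullman, Online matrix factorization, online private query release, and online discrepancy minimization, preprint (cited from memory).

[17] S. A. Plotkin, D. B. Shmoys, É. Tardos, Fast approximation algorithms for fractional packing and covering problems, *Math. Oper. Res.* 20 (1995).

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

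[19] J. Steinhardt, P. Liang, Adaptivity and optimism: an improved exponentiated gradient algorithm, ICML 2014.
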